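# LIKELIHOOD AND ELBO LIMITS OF GAUSSIAN PROCESS VAES WITH MATÉRN-MIXTURE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GGPVAE is a variational autoencoder whose independent latent coordinates have Gamma-mixed Matérn covariances, with smoothness order $p$ and memory parameter $\alpha$. We determine how far it can be improved by changing the mixing law, the latent dimension, and the framewise encoder and decoder. We consider fully observed, regularly sampled sequences over finite alphabets. For stationary data of length $T$, the worst-case Kullback–Leibler divergence to the best model lies between $1.386(T-1)$ and $1.497(T-1)$ when $p=0$. When $p\ge1$, it lies between $\log(2T)$ and $\log(4.14\,T)$. However, the Gaussian-site training objective can be much worse than the likelihood. On a noiseless rotation of period $m$, with $p\ge1$ and the model fixed as $T\to\infty$, the likelihood loss per frame can be made arbitrarily small, whereas the optimal negative ELBO per frame has exact order $(m^{-2p}\log m)^{1/(2p+2)}$. The lower bounds hold for all mixing laws and latent dimensions. The upper bounds need at most two latent coordinates, with plain Matérn priors or with any prescribed $\alpha$.

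## 1 INTRODUCTION

Gaussian process variational autoencoders describe a sequence by a latent Gaussian trajectory and a decoder applied to each frame (Casale et al., 2018; Fortuin et al., 2020). A common way to train them is to encode each frame as a Gaussian pseudo-observation, or site (Pearce, 2020). With half-integer Matérn priors, the resulting evidence lower bound (ELBO) can be evaluated by Kalman smoothing, which gives the MGPVAE of Zhu et al. (2023).

Anonymous (2026) adds long memory to this model by mixing the Matérn rate over a Gamma law. The resulting GAMMA covariance and its Gauss–Laguerre surrogate, GAMMA–GL, define the GGPVAE, which improves on MGPVAE in experiments with rotating digits. It is natural to ask how much more could be gained from other mixing laws, more latent coordinates, or larger networks. Covariance approximation does not answer this question, because a nonlinear decoder can create dependence very different from that of its input.

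Several earlier results describe related obstructions. Song (2026) determines the number of linear states needed to forecast with algebraic memory. Rutten et al. (2020) point out that standard latent GP models are time-reversible and construct non-reversible kernels. That reversible chains rarely sustain directed motion goes back to Carne (1985) and Varopoulos (1985), and Aznagulov (2026) uses their dwell times to obtain bounds that are uniform over hidden architectures. On the inference side, Bayer et al. (2021) study the loss from partially conditioned sequential posteriors. Closest to our ELBO result, Margossian & Blei (2024) show that the amortization gap of factorized inference can be positive for a given hidden Markov model. We allow the correlated site posterior and optimize the prior and decoder as well. To our knowledge, matching bounds were not previously available in this setting.

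For fully observed sequences on a regular grid and over a finite alphabet, we prove the following.

- We find the worst-case likelihood loss over stationary data to within $8\%$ for $p=0$, and to within $0.73$ nats per sequence for $p\ge1$ (Theorem 1).
- For $p\ge1$, we find the optimal long-run ELBO on noiseless rotations up to a constant factor, including its logarithmic term (Theorem 2).
- We show that every memory parameter, and also the unmixed Matérn prior, attains the upper bounds in both theorems.

Section 2 defines the models. Sections 3 and 4 treat the likelihood and the ELBO, and the appendices contain the proofs.

## 2 BACKGROUND

Observations $Y_1,\dots,Y_T$ take values in a finite alphabet $\mathcal Y$, such as a set of quantized images. Logarithms are natural.

**Matérn mixtures.** For $p\in\mathbb N_0$, let $k_p(h\mid\lambda)$ be the Matérn correlation function of smoothness $p+\frac12$. Its spectral density on $\mathbb R$ is a constant, depending on $p$, times $\lambda^{2p+1}(\lambda^2+\omega^2)^{-p-1}$. The function $k_p$ is positive and decreasing in $|h|$. A *mixture of order $p$* is a covariance

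$$R(h)=\sigma^2\int_0^\infty k_p(h\mid\lambda)\,\nu(d\lambda),$$

where $\sigma^2>0$ and $\nu$ is any probability measure on $(0,\infty)$.

A *scale family* is obtained by fixing a random variable $\Lambda>0$ with all moments finite, taking $\nu$ to be the law of $\Lambda/\beta$, and varying only $\beta$ and $\sigma^2$. Examples are the Matérn kernels, the GAMMA kernels with fixed $\alpha$, and the GAMMA–GL kernels with fixed $\alpha$ and a fixed number of nodes.

**Generative model.** A *model of order $p$* has a latent process $\mathbf Z_t\in\mathbb R^L$ with independent centered stationary Gaussian coordinates, each with its own mixture of order $p$. Given $\mathbf Z$, the frames are independent with laws $\psi(\cdot\mid\mathbf Z_t)$. The dimension $L$ and the measurable decoder $\psi$ are arbitrary. We write $\mathsf Q_T$ for the law of $Y_{1:T}$.

**Gaussian sites.** An *encoder* assigns to each frame $y$ and coordinate $\ell$ the numbers $\eta_\ell(y)\in\mathbb R$ and $\tau_\ell(y)>0$. The variational posterior and the ELBO are

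$$q(d\mathbf z)\propto \mathrm{prior}(d\mathbf z)\prod_{\ell,t}\exp\Big(\eta_\ell(Y_t)z^{(\ell)}_t-\tfrac12\tau_\ell(Y_t)(z_t^{(\ell)})^2\Big),$$

$$\mathcal L_T=\sum_{t=1}^T\mathbb E_q\log\psi(Y_t\mid\mathbf Z_t)-\mathrm{KL}(q\,\|\,\mathrm{prior})\ \le\ \log \mathsf Q_T(Y_{1:T}).$$

These are equations 1 and 2 of Anonymous (2026), with $\tau=1/\widetilde V$ and $\eta=\widetilde Y/\widetilde V$.

**Rotations.** The *$m$-clock* is the process $Y_t=Y_0+t \bmod m$, with $Y_0$ uniform on $\mathbb Z_m$. It represents one image rotating through $m$ distinct frames, and its entropy rate is zero. The mean speed in the Rotating MNIST benchmark of Anonymous (2026) corresponds to $m=50$.

## 3 LIMITS OF THE LIKELIHOOD

Define

$$\mathcal D_p(T)=\sup_{\mathsf P}\ \inf_{\mathsf Q}\ \mathrm{KL}(\mathsf P_T\,\|\,\mathsf Q_T).$$

The supremum is over stationary processes on finite alphabets. The infimum is over models of order $p$, which may depend on $\mathsf P$ and $T$. By the chain rule, the divergence is the cumulative excess log loss of one-step prediction.

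**Theorem 1** (Worst-case likelihood loss). *For every $T\ge2$,*

$$(T-1)\log4\ \le\ \mathcal D_0(T)\ \le\ \frac{T-1}{2}\log\frac{7\pi e}{3},$$

$$\log(2T)\ \le\ \mathcal D_p(T)\ \le\ \log\big(\sqrt{2\pi e}\,T\big),\qquad p\ge1 .$$

*Both lower bounds hold on the $m$-clock for every even $m\ge4$. Both upper bounds hold with $L=1$ and priors from any one scale family.*

Appendix B contains the proof. For the upper bounds, the decoder stores a long word along the real line, and the latent path must read it at one symbol per frame. A rough path does so with exponentially small probability. A differentiable path can be nearly straight, so it only needs the correct slope to accuracy $1/T$. These decoders may be very large, so the theorem concerns expressive power and not sample efficiency.

For $p\ge1$, all mixing laws and latent dimensions together therefore improve the worst-case loss of one Matérn coordinate by less than $0.73$ nats. For $p=0$, independent uniform frames attain the lower bound on the $4$-clock. Thus no model of order zero predicts a repeated quarter turn better, in cumulative log loss, than guessing.

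## 4 LIMITS OF GAUSSIAN-SITE INFERENCE

We now consider the training objective. For data from the $m$-clock, let

$$\mathcal E_p(m)=\inf\ \liminf_{T\to\infty}\ \frac1T\,\mathbb E[-\mathcal L_T],$$

where the infimum is over models of order $p$ and encoders, both held fixed as $T$ grows.

**Theorem 2** (Optimal ELBO on rotations). *Let $p\ge1$. There are constants $c_p,C_p>0$ such that, for every $m\ge2$,*

$$c_p\Big(\frac{\log m}{m^{2p}}\Big)^{\frac1{2p+2}}\ \le\ \mathcal E_p(m)\ \le\ C_p\Big(\frac{\log m}{m^{2p}}\Big)^{\frac1{2p+2}} .$$

*The upper bound holds with $L=2$, constant site variances, and priors from any one scale family, with a constant that also depends on the family. If $\mathcal L_T$ is replaced by $\log\mathsf Q_T(Y_{1:T})$, the infimum is zero for every $m$.*

Appendices C and D contain the proof. For $p=1$, the order used in the Rotating MNIST experiments, the rate is $m^{-1/2}(\log m)^{1/4}$.

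The rate can be understood as follows. A framewise encoder gives an asymptotically periodic posterior, so the posterior mean must close a loop every $m$ frames. A divergence budget of $1/r$ per frame buys a loop of squared radius $m/r$ and a posterior variance of order $(r/m)^{2p+1}$. The squared signal-to-noise ratio between neighboring frames is then $m^{2p}/r^{2p+2}$, and accurate decoding requires it to be of order $\log m$. Most of the proof goes into showing that neither many weak coordinates nor frame-dependent variances improve this balance.

**Remark 1.** The loss disappears if the priors may be multiplied by $\cos(2\pi h/m)$, as in the quasi-periodic kernels of Solin & Särkkä (2014). This is verified at the end of Appendix D.

## 5 CONCLUSION

Under both criteria studied here, the optimal rate is set by the smoothness order and does not depend on the memory parameter. On rotations with $p\ge1$, the remaining loss per frame is due to the site posterior, and it cannot be removed by enlarging the networks or changing the mixing law.

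These results are consistent with the gains reported by Anonymous (2026), which concern fixed networks, masked frames, and random angular velocity. We leave open the extension of Theorem 2 to that setting, as well as the exact constants in Theorem 1.

## A BASIC PROPERTIES

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$. Let $S$ be the spectral density of a mixture of order $p$ sampled on $\mathbb Z$, so that $R(h)=\int_{-\pi}^{\pi}e^{ih\omega}S(\omega)\frac{d\omega}{2\pi}$. For integers $\rho\ge2$, put

$$V_\rho=\int_{\pi/\rho\le|\omega|\le\pi}S(\omega)\frac{d\omega}{2\pi}.$$

**Lemma 1.** *The following hold for every mixing law.*

*(i) The function $a=1/S$ is continuous on the circle, where $1/\infty=0$.*

*(ii) We have $|\omega|S(\omega)\lesssim V_\rho$ for $\pi/\rho\le|\omega|\le\pi$, and $S(\omega)\lesssim\rho^{-2p-1}|\omega|^{-2p-2}V_\rho$ for $0<|\omega|\le\pi/\rho$.*

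*(iii) There is $c_0=c_0(p)>0$ such that the covariance matrix of any finite set of times in one residue class modulo $\rho$ is at least $4c_0V_\rho I$.*

*Proof.* For one rate $\lambda$ and unit variance, the sampled density satisfies

$$S_\lambda(\omega)\asymp\sum_{k\in\mathbb Z}\frac{\lambda^{2p+1}}{(\lambda^2+(\omega+2\pi k)^2)^{p+1}}\asymp\frac{\bar\lambda^{2p+1}}{(\bar\lambda^2+\omega^2)^{p+1}},\qquad \bar\lambda=\min(\lambda,1),\quad|\omega|\le\pi. \tag{1}$$

Indeed, the term $k=0$ dominates when $\lambda\le1$, and the sum is of order one when $\lambda\ge1$. Integration over $\nu$ gives

$$S(\omega')\lesssim S(\omega)\lesssim(\omega'/\omega)^{2p+2}S(\omega'),\qquad0<\omega\le\omega'\le\pi. \tag{2}$$

**(i)** By equation 1, $S$ is bounded away from zero. Dominated convergence gives continuity at $\omega\ne0$, and also at $0$ if $S(0)<\infty$. If $S(0)=\infty$, Fatou's lemma gives $S(\omega)\to\infty$ as $\omega\to0$.

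**(ii)** For $\pi/\rho\le\omega\le\pi/2$, equation 2 gives $\omega S(\omega)\lesssim\int_\omega^{2\omega}S\lesssim V_\rho$. For larger $\omega$, use $S(\omega)\lesssim S(\pi/2)$. The second claim follows from the first and equation 2 with $\omega'=\pi/\rho$.

**(iii)** The subsampled process has spectral density $\rho^{-1}\sum_{k=0}^{\rho-1}S((\omega+2\pi k)/\rho)$, an average over a grid of spacing $2\pi/\rho$ on the circle. For each $\omega'\in[\pi/\rho,\pi]$, the grid point in $(\omega'-2\pi/\rho,\omega']$ has absolute value at most $\omega'$. The value of $S$ there is thus $\gtrsim S(\omega')$. Integrating over $\omega'$ shows that the grid average is $\gtrsim V_\rho$. □

## B PROOF OF THEOREM 1

For the lower bounds, let $m\ge4$ be even and let $F$ be the event that $Y_{t+1}=Y_t+1 \bmod m$ for all $t<T$. The clock gives $F$ probability one, so $\mathrm{KL}(\mathsf P_T\|\mathsf Q_T)\ge-\log\mathsf Q_T(F)$.

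**Lower bound for $p=0$.** We may assume that the mixing laws have finite support. Indeed, weak approximation of the mixing laws makes the latent covariance matrices converge to a nonsingular limit, so the latent laws converge in total variation.

Then $\mathbf Z_t$ is a linear function of a vector $\mathbf s_t$ of independent stationary Ornstein–Uhlenbeck processes. Write $Y_t=\theta(\mathbf s_t,U_t)$ with independent uniform variables $U_t$. Let $M$ be the transition operator of $(\mathbf s_t,U_t)$ on $L^2$ of its stationary law. By Mehler's formula, $M$ is self-adjoint and $0\preceq M\preceq I$.

Let $E_y$ be multiplication by the indicator of $\{\theta=y\}$, and set $B=\sum_yE_yME_{y+1}$. Then $\mathsf Q_T(F)=\langle1,B^{T-1}1\rangle$. For $g\ge0$ and $\tilde g=(-1)^\theta g$,

$$\|g\|^2\ \ge\ \langle g,Mg\rangle-\langle\tilde g,M\tilde g\rangle\ =\ 2\sum_{y-y'\text{ odd}}\langle E_yg,ME_{y'}g\rangle\ \ge\ 4\langle g,Bg\rangle .$$

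The last step keeps only the terms $y'=y\pm1$, which are distinct because $m\ge4$. For complex $g$ we have $|\langle g,Bg\rangle|\le\langle|g|,B|g|\rangle$. Hence the numerical radius $w(B)=\sup_{\|g\|=1}|\langle g,Bg\rangle|$ is at most $1/4$.

Berger's power inequality states that $w(B^n)\le w(B)^n$ for every bounded operator on a complex Hilbert space (see Pearcy, 1966). Therefore $\mathsf Q_T(F)\le4^{-(T-1)}$.

**Lower bound for $p\ge1$.** Expand $g(\mathbf z)=\sum_y(-1)^y\psi(y\mid\mathbf z)$ in orthonormal Hermite polynomials of the standardized coordinates, with coefficients $g_{\mathbf k}$. For $h\ge1$, Mehler's formula gives

$$c(h):=\mathbb E_{\mathsf Q}(-1)^{Y_t+Y_{t+h}}=\sum_{\mathbf k\in\mathbb N_0^L}g_{\mathbf k}^2\prod_{\ell=1}^L\Big(\frac{R_\ell(h)}{R_\ell(0)}\Big)^{k_\ell}.$$

Thus $(T-h)c(h)$ is nonnegative and nonincreasing for $1\le h<T$, and

$$\mathbb E_{\mathsf Q}\Big(\sum_{t=1}^T(-1)^{t+Y_t}\Big)^2=T+2\sum_{h=1}^{T-1}(-1)^h(T-h)c(h)\le T.$$

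The square equals $T^2$ on $F$ and on its time reversal. These events are disjoint. They are equally likely, because independent stationary scalar Gaussian processes are jointly reversible. Hence $\mathsf Q_T(F)\le1/(2T)$.

**Upper bounds.** The construction follows the idea of a walk in a random scenery (Kesten & Spitzer, 1979). Fix $\varepsilon\in(0,1)$. There is a periodic word $\xi\in\mathcal Y^{\mathbb Z}$, of some period $N$, in which each block $y\in\mathcal Y^T$ has frequency at least $(1-\varepsilon)\mathsf P_T(y)$. To obtain it, concatenate the words of a large length with multiplicities approximately proportional to their probabilities, and use stationarity. Take $L=1$ and the decoder $Y_t=\xi_{\lfloor Z_t\rfloor}$.

Let $\beta\to\infty$ in the scale family, with

$$\sigma^2=\frac{7\beta}{12\,\mathbb E\Lambda}\quad(p=0),\qquad\sigma^2=\frac{(2p-1)\beta^2}{\mathbb E\Lambda^2}\quad(p\ge1).$$

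As $\lambda\to0$, we have $1-k_0(h\mid\lambda)\sim\lambda|h|$, and $1-k_p(h\mid\lambda)\sim\lambda^2h^2/(4p-2)$ for $p\ge1$. By dominated convergence, $\mathbb E(Z_{t+h}-Z_t)^2$ tends to $\frac76|h|$ and $h^2$, respectively. So $(Z_t-Z_1)_{t\le T}$ converges in law to a process $X$ with $X_1=0$. For $p=0$ it is a Gaussian random walk with step variance $7/6$. For $p\ge1$ it is $X_t=(t-1)\zeta$ with $\zeta$ standard normal.

Moreover, $Z_1\bmod N$ becomes uniform and independent of $X$. Indeed, $\operatorname{Var}Z_1\to\infty$ while the increments have bounded variance, so the joint characteristic function tends to zero at every nonzero frequency of $Z_1\bmod N$.

Let $U$ be uniform on $(0,1)$ and independent of $X$, and put

$$\gamma=\Pr\big(t-1<U+X_t<t\text{ for all }t\le T\big).$$

On this event the decoder reads $T$ consecutive symbols from a uniform starting position. The portmanteau theorem gives $\liminf_\beta\mathsf Q_T(y)\ge(1-\varepsilon)\gamma\,\mathsf P_T(y)$ for every $y$. Letting $\varepsilon\to0$ yields $\inf_{\mathsf Q}\mathrm{KL}(\mathsf P_T\|\mathsf Q_T)\le-\log\gamma$.

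Let $\varphi_s$ be the $\mathcal N(0,s)$ density. For $p=0$, we use Jensen's inequality and $\int_{(0,1)^2}(1+u'-u)^2\,du\,du'=7/6$ to obtain

$$\gamma=\int_{(0,1)^T}\prod_{t<T}\varphi_{7/6}(1+u_{t+1}-u_t)\,du\ \ge\ (7\pi e/3)^{-(T-1)/2}.$$

For $p\ge1$, put $n=T-1$. The even part of $u\mapsto\varphi_1(1+u)$ is $\varphi_1(1)e^{-u^2/2}\cosh u\ge\varphi_1(1)(1-u^2/2)$. Hence

$$\gamma=\int(1-n|u|)_+\,\varphi_1(1+u)\,du\ \ge\ \frac{\varphi_1(1)}{n}\Big(1-\frac1{12n^2}\Big)\ \ge\ \frac1{\sqrt{2\pi e}\,T}.\qquad\square$$

## C THE SITE POSTERIOR ON A ROTATION

Fix the initial phase of the clock. The posterior factorizes over latent coordinates, and in this appendix we consider one of them. Its site parameters $\eta_t,\tau_t$ are $m$-periodic in $t\in\mathbb Z$. Let $K_T$ be its prior covariance matrix on $\{1,\dots,T\}$, and let $\mathcal N(\mu^{(T)},\Sigma^{(T)})$ be its posterior. Write $\mathrm{KL}_T$ for the divergence of the posterior from the prior, and $\kappa=\liminf_T\mathrm{KL}_T/T$.

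We write $\operatorname{avg}$ for the average over one period in $t$. A bounded operator $B$ on $\ell^2(\mathbb Z)$ is *periodic* if it commutes with the shift by $m$. On periodic operators, $\operatorname{tr}B=\operatorname{avg}B_{tt}$ is a positive trace, so $\operatorname{tr}BB'=\operatorname{tr}B'B$.

Let $A$ be convolution with symbol $a=1/S$, and define

$$D=\operatorname{diag}(\tau_t),\quad\Sigma=(A+D)^{-1},\quad v_t=\Sigma_{tt}>0,\quad C=A^{1/2}\Sigma A^{1/2},\quad G=I-C .$$

These operators are periodic, and $0\preceq C\preceq I$.

Let $\omega_j$ range over the multiples of $2\pi/m$ in $(-\pi,\pi]$. The operator $A$ also acts on $m$-periodic sequences, multiplying $e^{i\omega_jt}$ by $a(\omega_j)$. Let $\mu_t=\sum_j\hat\mu_je^{i\omega_jt}$ be the periodic solution of $(A+D)\mu=\eta$, and put $\mathcal M=\sum_ja(\omega_j)|\hat\mu_j|^2$.

**Lemma 2** (Periodic limit).

*(i) As $T\to\infty$,*

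$$\frac1T\sum_{t=1}^T\Big(|\mu_t^{(T)}-\mu_t|^2+|\Sigma^{(T)}_{tt}-v_t|\Big)\to0,\qquad\frac1T\langle\mu^{(T)},K_T^{-1}\mu^{(T)}\rangle\to\mathcal M .$$

*(ii) We have $\mathcal M\le2\kappa$ and $\operatorname{tr}G^2\le4\kappa$.*

*(iii) For every $\rho\ge2$ and every residue class modulo $\rho$, the times in that class with $v_t<c_0V_\rho$ have density at most $16\kappa$ in $\mathbb Z$.*

*Proof.* **(i)** For a finite interval $\mathcal I$, let $A_{\mathcal I}$ be the inverse of the prior covariance on $\mathcal I$, extended by zeros. For real $f\in\ell^2(\mathbb Z)$,

$$\langle f,A_{\mathcal I}f\rangle=\sup_{\operatorname{supp}g\subset\mathcal I}\Big(2\langle f,g\rangle-\int|\hat g|^2S\,\frac{d\omega}{2\pi}\Big).$$

Trigonometric polynomials are dense in $L^2(S\,d\omega)$, so this increases to $\langle f,Af\rangle$ as $\mathcal I\uparrow\mathbb Z$. Thus $0\preceq A_{\mathcal I}\preceq A$, and $A_{\mathcal I}\to A$ strongly. Since $D$ is bounded below, $(A_{\mathcal I}+D)^{-1}\to\Sigma$ strongly. The $\mathcal I$-block of this inverse is the posterior covariance on $\mathcal I$. By periodicity, for each fixed $h$,

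$$\Sigma^{(T)}_{t,t+h}-\Sigma_{t,t+h}\to0\quad\text{as }\min(t,T-t)\to\infty. \tag{3}$$

The variances are bounded by $R(0)$, so they converge on average.

For the means, take $\mathcal I=\{1,\dots,T\}$ and $u_t=e^{i\omega_jt}1_{\mathcal I}(t)$. Continuity of $a$ and Fejér's theorem give $\|Au-a(\omega_j)u\|^2=o(T)$. If $a(\omega_j)>0$, Cauchy–Schwarz and Fejér's theorem also give

$$\langle u,A_{\mathcal I}u\rangle\ge T^2/\langle u,K_Tu\rangle=Ta(\omega_j)+o(T).$$

If $a(\omega_j)=0$, we use $\langle u,A_{\mathcal I}u\rangle\ge0$ instead. In both cases,

$$\|(A-A_{\mathcal I})u\|^2\le\|A\|\langle u,(A-A_{\mathcal I})u\rangle=o(T).$$

Summing over $j$ gives $\|(A_{\mathcal I}+D)(\mu1_{\mathcal I})-\eta1_{\mathcal I}\|^2=o(T)$. Since $\mu^{(T)}=(A_{\mathcal I}+D)^{-1}(\eta1_{\mathcal I})$ and the operators are uniformly bounded, both claims about the mean follow.

**(ii)** Let $c_i\in(0,1]$ be the eigenvalues of $C_T=K_T^{-1/2}\Sigma^{(T)}K_T^{-1/2}$. Then

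$$\mathrm{KL}_T=\tfrac12\langle\mu^{(T)},K_T^{-1}\mu^{(T)}\rangle+\tfrac12\sum_{i=1}^T(c_i-1-\log c_i). \tag{4}$$

The first term gives $\mathcal M\le2\kappa$. The second term is at least

$$\tfrac14\|I-C_T\|_{\mathrm F}^2=\tfrac14\sum_{s,t=1}^T\tau_s\tau_t\big(\Sigma^{(T)}_{st}\big)^2 .$$

By equation 3 and Fatou's lemma, $4\kappa\ge\operatorname{tr}(D\Sigma)^2=\operatorname{tr}(I-A\Sigma)^2=\operatorname{tr}G^2$.

**(iii)** The set in question is periodic, and we may assume it is nonempty. Let $\mathcal J$ be its intersection with $\{1,\dots,T\}$. The compression of $C_T$ to the span of $\{K_T^{1/2}e_t:t\in\mathcal J\}$ has matrix trace

$$\operatorname{Tr}\big((K_T)_{\mathcal J\mathcal J}^{-1}\,\Sigma^{(T)}_{\mathcal J\mathcal J}\big)\le\frac{c_0V_\rho|\mathcal J|+o(T)}{4c_0V_\rho}\le\frac{|\mathcal J|}2$$

for large $T$, by part (i) and Lemma 1(iii). Cauchy–Schwarz gives $\|I-C_T\|_{\mathrm F}^2\ge|\mathcal J|/4$, so $\mathrm{KL}_T\ge|\mathcal J|/16$. □

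The next lemma bounds the posterior covariance of two variables that are independent under the prior. Write $\|g\|_C^2=\langle g,Cg\rangle$, and let $P_\rho$ be the projection onto the frequencies $\pi/\rho\le|\omega|\le\pi$.

**Lemma 3.** *For each $\rho\ge2$ there is a periodic operator $W\succeq0$ with $\operatorname{tr}W\le20\kappa$ such that, whenever $f=P_\rho f$ and $\langle f,g\rangle=0$,*

$$|\langle f,Cg\rangle|^2\lesssim\langle f,Wf\rangle\big(\|g\|_C^2+\|P_\rho g\|^2\big).$$

*Proof.* Let $\Pi$ be the spectral projection of $G$ on $(\frac12,1]$, so that $\operatorname{tr}\Pi\le4\operatorname{tr}G^2$. Let $E$ be the projection onto the closure of the range of $P_\rho\Pi$. The partial isometry $O$ in the polar decomposition of $P_\rho\Pi$ is periodic, with $OO^*=E$ and $O^*O\preceq\Pi$. Hence $\operatorname{tr}E\le\operatorname{tr}\Pi$, and $W=G^2+E$ has trace at most $20\kappa$.

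Put $g_0=(I-\Pi)g$, so that $\|g_0\|^2\le2\|g\|_C^2$. By the assumptions on $f$,

$$-\langle f,Cg\rangle=\langle f,Gg\rangle=\langle Gf,g_0\rangle+\langle Ef,P_\rho\Pi Gg\rangle.$$

Finally, $P_\rho\Pi Gg=P_\rho(g-Cg-Gg_0)$ has norm at most $\|P_\rho g\|+2\|g\|_C$. The claim follows from Cauchy–Schwarz. □

If $f_t$ are the successive shifts of a sequence with bounded Fourier transform $\hat f$, the trace property gives

$$\operatorname{avg}\langle f_t,Wf_t\rangle\le\|\hat f\|_\infty^2\operatorname{tr}W\lesssim\kappa\|\hat f\|_\infty^2. \tag{5}$$

Put $N_t=v_t+v_{t+1}$ and $\delta_t=(v_{t+1}-v_t)/N_t$. The Bhattacharyya distance between two densities $q,q'$ is $-\log\int\sqrt{qq'}$. For $\mathcal N(\mu_t,v_t)$ and $\mathcal N(\mu_{t+1},v_{t+1})$ it equals

$$b_t=\frac{(\mu_{t+1}-\mu_t)^2}{4N_t}-\frac14\log(1-\delta_t^2).$$

The main estimate is linear in $\kappa$, so it can be summed over any number of coordinates.

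**Lemma 4** (Cost of separating neighboring frames). *Let $p\ge1$, let $r$ be an integer with $2\le r\le m$, and put $H=1+m^{2p}/r^{2p+2}$. Then*

$$\operatorname{avg}\min(1,b_t/H)\lesssim\big(1+rH^2/m\big)\,r\kappa .$$

*Proof.* We distinguish two cases. In Case 1, $\kappa<1/(16m)$, and we take $\rho=m$. In Case 2, $\kappa\ge1/(16m)$, and we take $\rho=r$. Write $V=V_\rho$ and $P=P_\rho$.

Call $t$ *good* if $\min(v_t,v_{t+1})\ge c_0V$. In Case 1 every time is good, by Lemma 2(iii) and the periodicity of $v_t$. In Case 2 the same lemma shows that all but a fraction $32r\kappa$ of the times are good. It therefore suffices to bound $\operatorname{avg}'$, the average in which the other times contribute zero.

*Step 1: the means.* By Lemma 1(ii) and $\rho\ge r$, we have $\omega^2S(\omega)\lesssim rHV$ for $2\pi/m\le|\omega|\le\pi$. Parseval's identity and Lemma 2(ii) give

$$\operatorname{avg}'\frac{(\mu_{t+1}-\mu_t)^2}{HN_t}\lesssim\frac{\mathcal M}{HV}\max_{\omega_j\ne0}\omega_j^2S(\omega_j)\lesssim r\kappa. \tag{6}$$

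*Step 2: the variances at high frequencies.* Identify $e_t\in\ell^2(\mathbb Z)$ with $e^{it\omega}$, and let $z_t$ be the real sequence corresponding to $e^{it\omega}\sqrt{S(\omega)}$. Then $A^{1/2}z_t=e_t$, so $\|z_t\|_C^2=v_t$. With $x_t=z_{t+1}-z_t$ and $w_t=z_{t+1}+z_t$, we have

$$\delta_t=\frac{\langle Px_t,Cw_t\rangle}{N_t}+\frac{\langle(I-P)x_t,Cw_t\rangle}{N_t}. \tag{7}$$

Since $\|Pz_t\|^2=V$ for every $t$, we have $\langle Px_t,w_t\rangle=0$. Also $\|w_t\|_C^2\le2N_t$, and $\|Pw_t\|^2\le4V\lesssim N_t$ at good times. By Lemma 1(ii), the Fourier transform of $Px_t$ has squared modulus $\lesssim V$. Lemma 3 and equation 5 give

$$\operatorname{avg}'\frac{\langle Px_t,Cw_t\rangle^2}{N_t^2}\lesssim\frac{\operatorname{avg}\langle Px_t,WPx_t\rangle}{V}\lesssim\kappa. \tag{8}$$

*Step 3: the variances at low frequencies.* Let $P_0=I-P_m$. Let $\Phi$ be the principal $m$th root of the shift by $m$. It is unitary, commutes with $C$, and satisfies $\|\Phi-I\|\le\pi/m$. On the range of $P_0$ it equals the unit shift, so $P_0z_{t+1}=\Phi P_0z_t$. Consequently,

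$$\langle P_0x_t,CP_0w_t\rangle=0,\qquad\|P_0x_t\|_C\le\frac\pi m\|P_0z_t\|_C\le\frac\pi m\big(\sqrt{v_t}+\sqrt{V_m}\big). \tag{9}$$

In Case 1, $I-P=P_0$, so the second numerator in equation 7 equals $\langle Pw_t,CP_0x_t\rangle$. Apply Lemma 3 with $f=Pw_t$ and $g=P_0x_t$. Here $Pg=0$ and $\|g\|_C^2\lesssim N_t/m^2$, while $\|\hat f\|_\infty^2\lesssim mV$ by Lemma 1(ii). By equation 5, the second term of equation 7 has mean square $\lesssim\kappa/m$.

In Case 2, Lemma 1(ii) and $p\ge1$ give

$$V_m\lesssim(m/r)^{2p+1}V,\qquad\|(P_m-P)x_t\|^2\lesssim\int_{\pi/m}^{\pi/r}\omega^2S(\omega)\,d\omega\lesssim\frac{m^{2p-1}}{r^{2p+1}}V .$$

Combining these bounds with equation 9 and Cauchy–Schwarz, we obtain at every good time

$$\frac{\langle(I-P)x_t,Cw_t\rangle^2}{N_t^2}\le\frac{2\|(I-P)x_t\|_C^2}{N_t}\lesssim\frac{m^{2p-1}}{r^{2p+1}}\le\frac{rH}m .$$

*Step 4: conclusion.* By equation 8 and Step 3, we can write $\delta_t=d_t+d'_t$ with $\operatorname{avg}'d_t^2\lesssim\kappa$. In Case 1, $d'_t=0$. In Case 2, $(d'_t)^2\lesssim rH/m$ at good times. Considering $\delta_t^2\le\frac12$ and $\delta_t^2>\frac12$ separately, and then using $|\delta_t|\le1$, gives

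$$\min\Big(1,-\frac{\log(1-\delta_t^2)}{4H}\Big)\lesssim\frac{\delta_t^2}H+\delta_t^4\lesssim d_t^2+\frac{(d'_t)^2}H+(d'_t)^4 .$$

In Case 2 the last two terms are $\lesssim(r/m)(1+rH^2/m)$, and $1/m\le16\kappa$. Adding equation 6 proves the lemma. □

## D PROOF OF THEOREM 2

Write $\epsilon_m=(m^{-2p}\log m)^{1/(2p+2)}$.

**Lower bound.** Fix a model, an encoder, and an initial phase. Choose

$$r=\min\Big\{m,\ \Big\lceil\big(8m^{2p}/\log m\big)^{1/(2p+2)}\Big\rceil\Big\}.$$

Then $2\le r\le m$, $r\lesssim1/\epsilon_m$, and $H\le2+\frac18\log m$. In particular, $rH^2/m\lesssim1$.

Let $q_t$ be the product over coordinates of the limiting marginal densities from Lemma 2. The Bhattacharyya distance between $q_t$ and $q_{t+1}$ is $B_t=\sum_\ell b_{\ell,t}$. The function $x\mapsto\min(1,x)$ is subadditive, so Lemma 4 gives

$$\operatorname{avg}\min(1,B_t/H)\le C'r\sum_{\ell=1}^L\kappa_\ell,$$

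where $C'$ depends only on $p$. Both the reconstruction loss and the divergence in $-\mathcal L_T$ are nonnegative. If $\sum_\ell\kappa_\ell\ge1/(2C'r)$, the divergence alone gives the required bound.

Otherwise, $B_t\le H$ for at least half of the times in a period. Since $Y_t\ne Y_{t+1}$, we have $\psi(Y_t\mid\mathbf z)+\psi(Y_{t+1}\mid\mathbf z)\le1$. Hence

$$\mathbb E_{q_t}[1-\psi(Y_t\mid\cdot)]+\mathbb E_{q_{t+1}}[1-\psi(Y_{t+1}\mid\cdot)]\ge\int\min(q_t,q_{t+1})\ge\tfrac12e^{-2B_t},$$

where the last step is Cauchy–Schwarz. By Lemma 2(i), the average total variation distance between the finite-$T$ marginals and the $q_t$ tends to zero. Using $-\log\psi\ge1-\psi$, we conclude that

$$\liminf_{T\to\infty}\frac{-\mathcal L_T}{T}\ge\tfrac18e^{-2H}\gtrsim m^{-1/4}\gtrsim\epsilon_m .$$

The bound holds for each of the $m$ initial phases, and therefore for their average.

**Upper bound.** From here on, constants may also depend on the scale family. Take two coordinates with $\sigma^2=1$ and $\beta=m$. Equation 1 gives

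$$S(\omega)\lesssim m^{-2p-1}|\omega|^{-2p-2},\qquad S(2\pi/m)\gtrsim m .$$

For a real number $r>0$ to be chosen, define the encoder by

$$\tau=\frac{m^{2p+1}}{r^{2p+2}},\qquad\boldsymbol\mu(y)=\sqrt{\frac mr}\Big(\cos\frac{2\pi y}m,\ \sin\frac{2\pi y}m\Big),\qquad\boldsymbol\eta(y)=\big(a(2\pi/m)+\tau\big)\boldsymbol\mu(y).$$

The limiting posterior mean is $\boldsymbol\mu(Y_t)$. By Lemma 2(i), the first term of equation 4, summed over both coordinates, contributes $a(2\pi/m)\,m/(2r)\lesssim1/r$ per frame.

The second term is at most $\frac12\log\det(I+\tau K_T)$ for each coordinate. Szegő's theorem states that the normalized Toeplitz log-determinants of a positive integrable symbol converge to the mean of its logarithm (Grenander & Szegő, 1958). Since $\tau S(\omega)\lesssim|r\omega|^{-2p-2}$, it gives

$$\lim_{T\to\infty}\frac1T\log\det(I+\tau K_T)=\int_{-\pi}^\pi\log(1+\tau S)\frac{d\omega}{2\pi}\lesssim\frac1r .$$

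The same integral bounds $\tau v$, where $v=\int S/(1+\tau S)\,\frac{d\omega}{2\pi}$ is the limiting posterior variance. Thus $v\lesssim1/(r\tau)$.

Use the decoder $\psi(y\mid\mathbf z)=n_y(\mathbf z)/\sum_{y'}n_{y'}(\mathbf z)$, where $n_y$ is the $\mathcal N(\boldsymbol\mu(y),vI)$ density. Its logarithm is Lipschitz in $\mathbf z$. By Lemma 2(i) and rotational symmetry, the reconstruction loss per frame converges to

$$\mathbb E_{n_y}\log\sum_{y'}\frac{n_{y'}}{n_y}\ \le\ 2\log\sum_{y'}\mathbb E_{n_y}\sqrt{\frac{n_{y'}}{n_y}}\ =\ 2\log\sum_{y'}\exp\Big(-\frac{\|\boldsymbol\mu(y)-\boldsymbol\mu(y')\|^2}{8v}\Big).$$

Frames at cyclic distance $k$ satisfy $\|\boldsymbol\mu(y)-\boldsymbol\mu(y')\|^2\ge16k^2/(rm)$. Hence, for some $c>0$ independent of $r$ and $m$,

$$\limsup_{T\to\infty}\frac{-\mathcal L_T}T\lesssim\frac1r+\sum_{k\ge1}\exp\Big(-\frac{ck^2m^{2p}}{r^{2p+2}}\Big).$$

With $r^{2p+2}=cm^{2p}/\log m$, the right side is $\lesssim\epsilon_m+1/m\lesssim\epsilon_m$.

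**The likelihood.** Apply this construction to the $km$-clock and reduce the decoder's output modulo $m$. Every trajectory of the $m$-clock is the image of a trajectory of the $km$-clock, so its log-likelihood is at least the ELBO of that trajectory. The limiting negative log-likelihood per frame is therefore $\lesssim\epsilon_{km}$, which tends to zero as $k\to\infty$. □

**Verification of Remark 1.** The covariance $R(h)\cos(2\pi h/m)$ has spectral density

$$\widetilde S(\omega)=\tfrac12\big[S(\omega-2\pi/m)+S(\omega+2\pi/m)\big].$$

This density is integrable and has a continuous reciprocal, which is all that Lemma 2(i) requires. Repeat the construction above with $\sigma^2=1$ and a circle of arbitrary radius $\varrho$. The limiting divergence per frame is at most $\tau+\varrho^2/S(0)$, and $v\le1$. A large $\varrho$ makes the reconstruction loss small, uniformly in $\tau$ and $\beta$. Now let $\tau\to0$ and $\beta\to\infty$. By equation 1, $S(0)\to\infty$, so the divergence also tends to zero. □
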